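# Two-Tailed Averaging Is Slowest in Two Dimensions

Claude

*Autonomous unpublished manuscript*

### Sharp Almost Sure Rates for Least Squares, and a Free Repair

## Abstract

Two-Tailed Averaging (2TA) keeps a short and a long running average of the iterates of stochastic optimization and discards the long one whenever the short one is at least as good. On least squares it is known to converge in probability, but no rate has been established. The difficulty is that a short average can win by luck, in which case most of the run is thrown away. We determine what this luck costs when the algorithm is driven by the population loss. In dimension $d\ne2$, the almost sure upper envelope of the excess loss after $t$ steps is $(\log t)^{2/|d-2|+o(1)}/t$. In dimension two it is $t^{-1/2+o(1)}$, and even the expected excess loss is not $O(1/t)$. We then give a change to the reported weights that needs no further stored average, loss evaluation or hyperparameter, and that attains $O(\log\log t/t)$ in every dimension. Finally, we show that with a fixed validation set, switching eventually stops.

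## 1 Introduction

With a constant learning rate, Stochastic Gradient Descent (SGD) on a noisy least squares problem keeps fluctuating around the solution. Averaging removes the fluctuations (Ruppert, 1988; Polyak and Juditsky, 1992), and averaging only a tail of the run also removes the initial error quickly (Jain et al., 2018). Two-Tailed Averaging (Melis, 2022) chooses the tail automatically, by letting a recently started average compete with an older one.

Melis (2022) proves that 2TA converges in probability on least squares. He also notes that a short average may win by chance and then deteriorate, and argues that this prevents convergence in a stricter sense. We ask how large these relapses are. Three things put the question outside the existing analyses of averaging.

- The averaging window is selected using the same noise that it averages.
- A single switch can discard almost all of the past.
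- A lucky winner sets the standard that the next short average must meet, so successive switches are dependent.

The answer turns out to be governed by the dimension.

- *Logarithmic cost when $d\ne2$*: The excess loss exceeds $1/t$ by a factor that reaches, but does not pass, $(\log t)^{2/|d-2|+o(1)}$.
- *Polynomial cost when $d=2$*: The factor is $t^{1/2+o(1)}$. This case includes fitting a straight line.
- *Almost sure convergence*: In particular, the relapses die out in every dimension.
- *A free repair*: The previous winner can be recovered from the two stored averages. Reporting it when it is better reduces the factor to $O(\log\log t)$.

The main idea is to view a switch as the first entrance of the running mean of a random walk into a small ball. The time this takes has a characteristic scale in every dimension except two. In the plane, a very long average can therefore be followed by a very short one.

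## 2 Related Works

### 2.1 Averaging in Pure Optimization

For least squares with a constant learning rate, the expected excess loss is $O(1/t)$ for the Polyak average (Bach and Moulines, 2013) and for tails that cover a fixed fraction of the run (Jain et al., 2018). Zhao et al. (2026) give matching upper and lower risk bounds for tail averages, and Le Roux (2019) approximates growing tails with constant memory. In these works the window does not depend on the observed losses.

Two recent papers let the weights depend on the run. Bhaskara et al. (2026) use adaptive weights in online-to-batch conversion. Shen and Li (2026) show that on quadratics with additive noise, at a fixed horizon and in the worst case over all dimensions, adaptive weights have the same minimax risk as the best fixed ones. Our question concerns one adaptive rule, in a fixed dimension, along an entire run.

### 2.2 Averaging for Generalization

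Stochastic Weight Averaging (Izmailov et al., 2018) applies tail averaging to neural networks. Merity et al. (2017) trigger averaging from the validation loss, and Demir et al. (2024) use that loss to accept, reject or restart updates of the average.

The closest work is Melis (2022), whose notation for switch points we adopt. Under idealized assumptions, he compares the lengths of the two averages with the optimal length. For convex losses, he shows that the losses at switch points decrease. As to the rate, he reports that lengths appear to grow exponentially, and offers a heuristic explanation. We know of no proved rate for 2TA.

### 2.3 Random Walks

Our hitting estimates use the classical method of counting visits, and the special behaviour of the plane is classical too (Dvoretzky and Erdős, 1951; Spitzer, 1958; Erdős and Taylor, 1960). For $d\ge3$, the exponent $2/(d-2)$ is the one in the Dvoretzky–Erdős test for small values of the squared norm of a random walk. Our exponent for $d=1$ has a different origin, the square-root tail of return times. We also use the energy inequality behind the $H^\infty$ analysis of least mean squares (Hassibi et al., 1996), and standard drift and net arguments. What is new is the analysis of the repeated restarts, each with a target set by the previous one.

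Section 3 states the problem and Section 4 the algorithm. Section 5 presents the results, which are proved in the appendices.

## 3 Problem Statement

Let $(x_t,y_t)\in\mathbb R^d\times\mathbb R$ be i.i.d. with $y_t=\langle\theta^\star,x_t\rangle+\xi_t$, and let $H=\mathbb E\,x_tx_t^\top$. From a fixed $\theta_0$, SGD with learning rate $\gamma>0$ computes
$$\theta_t=\theta_{t-1}-\gamma(\langle\theta_{t-1},x_t\rangle-y_t)x_t .$$
The *loss* is the excess population loss
$$f(\theta)=\tfrac12(\theta-\theta^\star)^\top H(\theta-\theta^\star).$$
The algorithm only compares losses, so subtracting the minimum does not affect it. This is the infinite-data setting in which Melis (2022) studies convergence.

The loss is evaluated every $E$ steps, for an arbitrary fixed $E\ge1$. Let $R_k$ be the loss of the weights reported at the $k$th evaluation, at step $t=kE$. We want the almost sure upper envelope of $R_k$ and the growth of the area $\sum_{k\le K}R_k$ under the learning curve.

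## 4 The Algorithm

**Algorithm 1** (core 2TA; Melis, 2022). Start with empty averages $\theta^S,\theta^L$ of lengths $S=L=0$. At each step $t\ge1$:

1. Add $\theta_t$ to both averages, increasing $S$ and $L$ by one.
2. If $E\mid t$ and $f(\theta^S)\le f(\theta^L)$, *switch*: set $(\theta^L,L,S)\leftarrow(\theta^S,S,0)$.
3. If $E\mid t$, report $\theta^L$.

The long average always consists of the last winner followed by the current short average. The last winner is therefore available without being stored, which suggests the following extension.

**Algorithm 2** (2TA with fallback). Run Algorithm 1, and remember the scalar $F=f(\theta^S)$ at each switch. In step 3, if $F<f(\theta^L)$, report
$$\frac{L\theta^L-S\theta^S}{L-S}$$
instead of $\theta^L$.

The two algorithms have the same switches and evaluations, and Algorithm 2 reports weights with loss $\min(F,f(\theta^L))$. Keeping the best weights seen so far, as in early stopping, would do at least as well but would need a third stored average.

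## 5 Analysis of the Algorithm

We make three assumptions throughout.

**Assumption 1.** $\gamma|x_t|^2\le1$ almost surely.

**Assumption 2.** There are $c,C>0$ such that $P(|\langle\omega,x_t\rangle|\le\delta)\le C\delta^c$ for all unit vectors $\omega$ and all $\delta>0$. That is, the features do not concentrate near a proper subspace. In particular, $H$ is invertible.

**Assumption 3.** $\xi_t$ is a centred Gaussian with positive variance, independent of $x_t$.

Bounded features with a bounded density satisfy Assumption 2, with or without an appended constant feature.

**Definition 1** (Switch points). Measure time and length in evaluation periods. Let $Q_N$ be the time of the $N$th switch, with $Q_0=0$. Let $S_N=Q_N-Q_{N-1}$ and $F_N$ be the length and the loss of the average that wins it. The first evaluation is a tie, so $Q_1=1$.

The first result confirms that lengths grow at least exponentially. Propositions 1–4 are proved in Appendix A.

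**Proposition 1** (Growth of the averages). *There are constants $c,C>0$ such that, almost surely, there are infinitely many switch points, and each of $\log S_N$, $\log Q_N$ and $\log(1/F_N)$ lies in $[cN,\,CN\log N]$ for all large $N$.*

**Proposition 2** (Almost sure rate). *For Algorithm 1, almost surely,*
$$\limsup_{k\to\infty}\frac{\log(kR_k)}{\log\log k}=\frac2{|d-2|}\quad(d\ne2),\qquad\qquad \limsup_{k\to\infty}\frac{\log(kR_k)}{\log k}=\frac12\quad(d=2).$$

In the plane, the relapses are also large enough to dominate the area under the learning curve.

**Proposition 3** (Area under the learning curve). *For Algorithm 1, almost surely,*
$$\sum_{k\le K}R_k=\begin{cases}(\log K)^{1+o(1)},&d\ne2,\\ (\log K)^{2+o(1)},&d=2.\end{cases}$$
*Consequently, for $d=2$ there is no $\kappa<1$ with $\mathbb ER_k=O((\log k)^\kappa/k)$.*

**Proposition 4** (Rate with fallback). *In every dimension, the loss reported by Algorithm 2 at the $k$th evaluation is almost surely $O(\log\log k/k)$.*

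This last bound is the iterated logarithm rate of the Polyak average. By Proposition 2, Algorithm 1 does not attain it in any dimension.

Informally, if the last winner is at distance $r$ from the optimum, the next one has length about $r^{-2/3}$ for $d=1$ and about $r^{-2}$ for $d\ge3$. Relapses then come from rare departures from this scale: an unusually long winner for $d=1$, and an unusually short one for $d\ge3$. For $d=2$, lengths near $r^{-1}$ and near $r^{-2}$ are both common. A run of length $k\approx r^{-2}$ is thus repeatedly cut down to an average of length about $\sqrt k$.

### 5.1 When Assumptions Fail

The assumptions enter the proofs only through Lemma 1, so the results hold for any iterates that satisfy that lemma. We do not treat singular $H$, noiseless labels, or the heuristic extensions of Melis (2022). The results are asymptotic, and the constants depend on the dimension and the conditioning. The exponents do not depend on the learning rate or on $E$, so a longer evaluation period cannot remove the relapses.

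### 5.2 A Note on Generalization

Suppose that switching is driven by the squared error on a fixed, independent validation sample of at least $d$ points. Almost surely, this is a strictly convex quadratic whose minimizer differs from $\theta^\star$. The long-run behaviour is then different, as we prove in Appendix B.

**Proposition 5** (Finite number of switch points). *If Algorithm 1 compares values of a fixed strictly convex quadratic $g$ that is not minimized at $\theta^\star$, then almost surely it switches only finitely often.*

In this case 2TA ends as Tail Averaging from a random starting point. The dependence on dimension in Propositions 2 and 3 belongs to the limit of exact validation.

## 6 Conclusions

We determined the price of lucky switches in Two-Tailed Averaging on least squares. It is a power of $\log t$ whose exponent vanishes as the dimension grows, which supports using the method on large models. In two dimensions the price is polynomial. In every dimension, reporting the last winner when it is better restores the iterated logarithm rate. Finite-time bounds in terms of an effective dimension, and the dependence of the number of switches on the size of the validation set, remain open.

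## References

- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. arXiv:1306.2119, 2013.
- A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Adaptive weighted averaging. arXiv:2606.12763, 2026.
- C. Demir, A. Sharma, and A.-C. Ngonga Ngomo. Adaptive stochastic weight averaging. arXiv:2406.19092, 2024.
- A. Dvoretzky and P. Erdős. Some problems on random walk in space. *Proc. Second Berkeley Symposium*, 1951.
- P. Erdős and S. J. Taylor. Some problems concerning the structure of random walk paths. *Acta Math. Acad. Sci. Hungar.*, 11, 1960.
- B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 44, 1996.
- P. Izmailov, D. Podoprikhin, T. Garipov, D. Vetrov, and A. G. Wilson. Averaging weights leads to wider optima and better generalization. arXiv:1803.05407, 2018.
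- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. *JMLR*, 18, 2018.
- N. Le Roux. Anytime tail averaging. Preprint, 2019.
- G. Melis. Two-Tailed Averaging: Anytime, adaptive, once-in-a-while optimal weight averaging for better generalization. arXiv:2209.12581, 2022.
- S. Merity, N. S. Keskar, and R. Socher. Regularizing and optimizing LSTM language models. arXiv:1708.02182, 2017.
- B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.
- D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.
- J. Shen and X. Li. Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.
- F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.*, 87, 1958.
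- Q. Zhao, X. Li, and Q. Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.

## Appendix A: Proofs for the Analysis of the Algorithm

We first collect properties of the iterates, then study a single switch, and finally prove the propositions.

The positive constants $c,C,B$ may change from line to line. They depend only on the data distribution, $\gamma$, $E$, $\theta_0$ and any subscripts. We omit the rounding of large times to integers. *Eventually* means almost surely for all large values of the index.

We use two standard facts about adapted sequences of events.

- By the conditional Borel–Cantelli lemma, almost surely, infinitely many occur if and only if their conditional probabilities have an infinite sum.
- By Azuma's inequality, if $J$ successive events each have conditional probability at least $p$, then at least $2pJ/3$ occur, except with probability $e^{-c_pJ}$.

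### A.1 The Iterates

Let $e_t=\theta_t-\theta^\star$ and
$$u_k=(H/2)^{1/2}\,\frac1E\sum_{(k-1)E<t\le kE}e_t .$$
The loss of an average over whole periods is the squared norm of the mean of the corresponding $u_k$. The *state* at time $k$ is the maximum of $|e_t|$ over the $k$th period, and is $|e_0|$ at time $0$.

Fix a finite stopping time $k$, called the *origin*. Put $W_n=u_{k+1}+\dots+u_{k+n}$ and $A_n=W_n/n$, and let $V_n$ be the state at time $k+n$. Thus $|W_n-W_{n-1}|\le CV_n$. Probabilities are conditional on the history up to the origin. By the strong Markov property, the following estimates can be restarted at any stopping time.

**Lemma 1** (Basic properties). *There are $\lambda>0$ and $n_0$ such that the following hold for all $n\ge1$.*

1. *$\mathbb Ee^{\lambda V_n^2}\le Ce^{\lambda V_0^2}$.*
2. *$|W_n-M_n|\le C(V_0+V_n)$ for a martingale $M$ with $M_0=0$ whose increments have conditional second moment at least $c$.*
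3. *$\mathbb E\max_{j\le n}(|W_j|+V_j)^p\le C_p(\sqrt n+V_0)^p$ for $p\ge1$.*
4. *If $V_0\le n^{1/8}$, then $P(\max_{j\le n}|W_j|^2>vn)\le Ce^{-cv}+Cn^{-2}$ for $v>0$.*
5. *$P(|W_n-z|^2\in I)\le C|I|^c$ for every $z\in\mathbb R^d$ and interval $I$.*
6. *For $n\ge n_0$, $W_n$ has a density bounded by $Cn^{-d/2}$. If $V_0\le K\sqrt n$, the density is at least $c_Kn^{-d/2}$ on $\{|z|\le K\sqrt n\}$.*

We refer to these as (P1)–(P6).

*Proof.* It suffices to treat $E=1$ and $W_n=e_1+\dots+e_n$. The general case follows by taking $nE$ steps and applying a fixed invertible matrix. Expanding the update and using Assumption 1 gives
$$|e_t|^2\le|e_{t-1}|^2-\gamma\langle x_t,e_{t-1}\rangle^2+\gamma\xi_t^2.\tag{1}$$

(P1) Choose $\lambda$ with $\mathbb E\exp(\lambda\gamma\xi_t^2)<\infty$. By Assumption 2, $\mathbb E\exp(-\lambda\gamma\langle x_t,z\rangle^2)\to0$ as $|z|\to\infty$. So (1) gives
$$\mathbb E[\exp(\lambda|e_t|^2)\mid e_{t-1}]\le\tfrac12\exp(\lambda|e_{t-1}|^2)+C,$$
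which we iterate.

(P2) Let $D_t=H^{-1}(\xi_tx_t+(H-x_tx_t^\top)e_{t-1})$ and $M_n=\sum_{t\le n}D_t$. Summing the updates gives
$$W_n=M_n+(I-(\gamma H)^{-1})(e_n-e_0).$$
The label noise gives the lower bound on the second moments.

(P3) Let $p\ge2$. For unit $\omega$,
$$\mathbb E(1-\gamma\langle x_t,\omega\rangle^2)^{p/2}\le1-\gamma\lambda_{\min}(H).$$
So (1) gives $\|e_t\|_p^2\le(1-c_p)\|e_{t-1}\|_p^2+C_p$, and hence $\sum_{t\le n}\|e_t\|_p^2\le C_p(n+V_0^2)$. Apply Burkholder's inequality to $M$, and use $\max_t|e_t|^2\le\sum_t|e_t|^2$ for the rest.

(P4) Summing (1),
$$\sum_{t=0}^{n}e_t^\top He_t\le|e_0|^2/\gamma+(n+1)\mathbb E\xi_1^2+M',$$
where $M'$ is a sum of $n+1$ martingale differences, each of $L^8$ norm at most $C(1+V_0^2)\le Cn^{1/4}$. Thus $\|M'\|_8\le Cn^{3/4}$, and $\sum_{t\le n}|e_t|^2\le Cn$ except with probability $Cn^{-2}$. On this event $|W_j-M_j|\le C\sqrt n$ for $j\le n$. The coordinates of $D_t$ are conditionally sub-Gaussian with variance proxy $C(1+|e_{t-1}|^2)$. The maximal inequality for the associated exponential supermartingales finishes the proof.

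(P5) Condition on everything except $\xi_n$. Then $|W_n-z|^2$ is a quadratic in $\xi_n$ with leading coefficient $\gamma^2|x_n|^2$. It lies in $I$ on a set of Lebesgue measure at most $2\sqrt{|I|}/(\gamma|x_n|)$. The probability is therefore at most $C|I|^{1/4}+P(|x_n|\le|I|^{1/4})$, and Assumption 2 applies.

(P6) Given the features, $W_n$ is Gaussian with some mean $\mu$ and with covariance a constant multiple of
$$\Sigma=\sum_{t\le n}G_tx_tx_t^\top G_t^\top,\qquad G_n=I,\quad G_{t-1}=I+G_t(I-\gamma x_tx_t^\top).$$
Fix a unit $\omega$ and put $g_t=G_t^\top\omega$. The recursion gives $|g_{t-1}|+|g_t|\ge1$, so at least $\lfloor n/2\rfloor$ indices have $|g_t|\ge1/2$.

If $\omega^\top\Sigma\omega\le\delta n$ and $n\ge4$, then at least $n/4$ of these indices have $\langle g_t,x_t\rangle^2\le8\delta$. Reveal the features backwards, so that $g_t$ is known before $x_t$. For small $\delta$, Assumption 2 gives
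$$P(\omega^\top\Sigma\omega\le\delta n)\le2^n(C\delta^c)^{n/4}.$$
Since $\|\Sigma\|\le Cn^3$, a union bound over a net of the sphere with $(Cn^2/\delta)^d$ points gives $P(\lambda_{\min}(\Sigma)\le\delta n/2)\le\delta^d$ for all $n\ge n_0$ and $\delta\le c$. Hence $\mathbb E(n/\lambda_{\min}(\Sigma))^{d/2}\le C$, which is the upper bound.

If $V_0\le K\sqrt n$, then (P3) gives $\mathbb E(|\mu|^2+\operatorname{tr}\Sigma)\le C_Kn$. So with probability at least $1/2$, both $|\mu|^2+\operatorname{tr}\Sigma\le C_Kn$ and $\lambda_{\min}(\Sigma)\ge cn$ hold. This gives the lower bound. ∎

### A.2 A Single Switch

Take the origin to be $Q_N$. Write $m=S_N$, let $a$ be the mean of the last $m$ values $u_k$, and put
$$r=|a|=\sqrt{F_N},\qquad \ell=\log(1/r),\qquad\tau=S_{N+1},\qquad r'=|A_\tau|.$$
By (P5), $r>0$ almost surely. For $0\le n<\tau$,
$$R_{Q_N+n}=\frac{|ma+W_n|^2}{(m+n)^2}.\tag{2}$$
With $\alpha=n/(m+n)$, the right side equals $\alpha|A_n|^2+(1-\alpha)r^2-\alpha(1-\alpha)|A_n-a|^2$. So $\tau$ is the first $n\ge1$ with
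$$|A_n|^2+\frac n{m+n}|A_n-a|^2\le r^2.\tag{3}$$
A switch therefore *requires* $|A_n|\le r$, which recovers the monotonicity of $F_N$. It is *forced* when $A_n$ lies in the closed ball $\mathcal D$ with diameter $[0,a]$. The balls $n\mathcal D$ increase with $n$.

**Lemma 2** (Crude bounds).

*(i) $P(\tau>v\max(r^{-2},V_0^2,n_0))\le Cv^{-c}$ for $v\ge1$. In particular, all $Q_N$ are finite.*

*(ii) Eventually $\max_{j\le N}S_j\ge Q_N^c$, $F_N\le Q_N^{-c}$, and the state at $Q_N$ is at most $C\sqrt{\log Q_N}$.*

*Proof.* (i) Let $k_j=B^j\max(r^{-2},V_0^2,n_0)$ and $U_j=(|W_{k_j}|+V_{k_j})/\sqrt{k_j}$. For large $B$, (P3) bounds $\mathbb EU_0$ by a constant and the conditional mean of $U_{j+1}$ by $U_j/4+C_1$.

For $n\ge r^{-2}$, the ball $n\mathcal D$ contains a ball of radius $\sqrt n/2$ inside $\{|z|\le\sqrt n\}$. So if $U_j\le4C_1$, then by (P6), $\tau\le k_{j+1}$ with conditional probability at least some $c_1>0$.

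Put $\psi_j=(1+\epsilon U_j)\mathbf 1\{\tau>k_j\}$ with $\epsilon=c_1/(2C_1)$. On $\{\tau>k_j\}$, the conditional mean of $\psi_{j+1}$ is at most $1-c_1/2+\epsilon U_j/4$ if $U_j\le4C_1$, and at most $1+\epsilon U_j/2$ otherwise. Both are at most $(1-c)\psi_j$, so $P(\tau>k_j)\le C(1-c)^j$.

(ii) The bound on the state follows from (P1) and Borel–Cantelli. By (P1), (P3) with large $p$, and a union bound, the following holds eventually in $k$ for each $\eta>0$:
$$\text{every window of length $n$ in $[1,k]$ has a mean of squared norm at most $k^\eta/n$.}\tag{4}$$

For an integer $h$, call the transition from $N$ to $N+1$ a success if $S_{N+1}>h$ or $F_{N+1}<F_N-h^{-B}$. Failure puts $|W_n|^2$, for some $n\le h$, in a known interval of length at most $h^{2-B}$. By (P5), this has probability at most $1/2$ for a suitable $B$ and all large $h$.

So, eventually in $h$, at least a third of the first $h^{B+1}$ transitions succeed. At most $F_1h^B$ can succeed in the second way, so one of them has length above $h$. Taking $h=\max_{j\le N}S_j$, which thus tends to infinity, gives $N\le h^{B+1}$ and $Q_N\le h^{B+2}$. Finally, (4) and monotonicity give $F_N\le Q_N^\eta/h$. ∎

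Call a switch *regular* if $r\le r_0$ and $V_0\le\ell$. Here $r_0$ is sufficiently small, depending on any fixed parameters in use. By Lemma 2, all switches are eventually regular. In the rest of this subsection the switch is regular.

Call the path *calm at $n$* if $V_j\le2\ell$ for all $j\le n$. By (P1), it is calm at $r^{-5}$ except with probability $r^{10}$. We restart estimates only at calm times, and absorb this exception into the error terms.

**Lemma 3** (Counting visits). *Take any origin with $V_0\le2\ell$, and let $4\ell^2\le h\le h'$. Let $\mathcal H$ be the event that $|W_n-z|\le\rho$ for some $n\in[h,h']$. If $|z|+\rho\le2\sqrt h$, then*
$$P(\mathcal H)\ge c\,\frac{\sum_{n=h}^{h'}(\rho/\sqrt n)^d}{1+\sum_{n=1}^{h'}\min(1,\rho/\sqrt n)^d}.\tag{5}$$
*For any $z$, if $h_0=\max(\rho,2\ell)^2\le h'/2$, then*
$$P(\mathcal H,\text{ calm at }h')\le C\,\frac{\sum_{n=h}^{2h'}n^{-d/2}}{\sum_{n=h_0}^{h'}n^{-d/2}}.\tag{6}$$

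*Proof.* By (P6), the expected number of visits during $[h,h']$ is at least a constant times the numerator of (5). Restarting at the first visit, it is at most $CP(\mathcal H)$ times the denominator.

For (6), the expected number of visits during $[h,2h']$ is at most $C\rho^d$ times the numerator. If the first visit is at a calm time, the next $h'$ steps bring in expectation at least $c\rho^d$ times the denominator. ∎

Let $\sigma(s)=\min\{n\ge1:|A_n|\le s\}$, so that $\tau\ge\sigma(r)$. A union bound, using (P5) below $n_0$ and (P6) from there on, gives
$$P(\sigma(s)\le n)\le Cs^c+Cn^{1+d/2}s^d.\tag{7}$$
Define the time scale $T(s)$ and the exponent $\beta$ by
$$T(s)=s^{-2/3},\ \ \beta=\tfrac32\quad(d=1),\qquad\qquad T(s)=s^{-2},\ \ \beta=\tfrac{d-2}2\quad(d\ge3),$$
and write $T=T(r)$.

**Lemma 4** (Length of the next winner).

*(i) Let $d\ne2$ and $0<\epsilon\le1$. Then*
$$P(\sigma(s)\le\epsilon T(s))\le C\epsilon^\beta+Cr^c\quad(r^2\le s\le2r),\qquad P(\tau\le\epsilon T)\ge c\epsilon^\beta\quad(\epsilon\ge\sqrt r).$$

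*(ii) Let $d=2$ and fix $0<\eta\le1/10$. Then*
$$P(\tau\le r^{-1+\eta})\le Cr^{c_\eta},\qquad P(\tau>r^{-2+\eta})\ge c_\eta,$$
$$c\eta\le P(\tau\le r^{-1-\eta})\le P(\sigma(2r)\le r^{-1-\eta})\le C\eta .$$

*Proof.* (i) For $d=1$, the upper bound is (7). For $d\ge3$, we may assume $\epsilon\le1/100$. Times up to $s^{-1.1}$ contribute $Cr^c$ by (7). Cover the remaining times by dyadic windows $[h,2h]$. Applying (6) with $z=0$ and $\rho=2hs$ bounds the contribution of a window by $C(hs^2)^\beta$. These sum to at most $C\epsilon^\beta$.

For the lower bound, apply (5) to the ball $h\mathcal D$, with $h=\epsilon T/2$, $h'=2h$ and $\rho=hr/2$. The numerator is of order $h^{1-d/2}\rho^d$. The denominator is $O(1)$ for $d=1$ and $O(\rho^2)$ for $d\ge3$.

(ii) The first bound is (7). For the lower bound $c\eta$, apply (5) to $h\mathcal D$ with $h=1/r$ and $h'=r^{-1-\eta}$. The numerator is of order $\eta\ell$ and the denominator of order $\ell$. For the upper bound $C\eta$, use (7) up to $h=r^{-1+\eta}$, and then (6) with $z=0$, $h'=r^{-1-\eta}$ and $\rho=2rh'$.

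It remains to bound $P(\tau>r^{-2+\eta})$. Let $k_0,\dots,k_J$ run geometrically from $r^{-1+\eta}$ to $r^{-2+\eta}$ with ratio $r^{-\epsilon}$, where $\epsilon=(1-2\eta)/J<\eta/2$. Let $\mathcal A_i$ be the event that $\tau>k_i$, the path is calm at $k_i$, and $|W_{k_i}|\ge\sqrt{k_i}/\ell$. By (7) and (P6), $P(\mathcal A_0)\ge1/2$.

On $\mathcal A_i$, restart at $k_i$. A switch by time $k_{i+1}$ requires $|W|\le\rho:=rk_{i+1}$, and
$$\rho^2\le r^\eta k_{i+1}\le r^{\eta/2}k_i.$$
By (P3), reaching this ball within $h=k_i/\ell^4$ steps has probability $O(\ell^{-2})$. By (6) with $h'=k_{i+1}$, reaching it later has probability at most $C(\epsilon\ell+\log\ell)/(\eta\ell)$. This is at most $1/4$ if $J$ is large in terms of $\eta$. The other requirements of $\mathcal A_{i+1}$ fail with probability $O(\ell^{-2})$. Hence $P(\mathcal A_J)\ge2^{-J-1}$. ∎

**Lemma 5** (Long winners on the line). *Let $d=1$ and fix $0<\eta<1/2$. For a constant $\delta>0$,*
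$$P(\tau>vT)\le C_\eta v^{-1/2+\eta}\quad(1\le v\le r^{-1/12}),$$
$$P(\tau>vT,\ r'\ge\delta r)\ge c_\eta v^{-1/2-\eta}\quad(1\le v\le r^{-1/50}).$$

*Proof. Step 1: ruin estimates.* From any origin with $V_0\le2\ell$, let $Y_j=z\pm W_j$ with $z>0$, and let $\zeta$ be the first $j$ with $Y_j\le0$. We claim that for $\ell^2\le n\le1/r$,
$$P(\zeta>n)\le C\frac{z+\ell}{\sqrt n},\qquad\qquad P(\zeta>n)\ge c_\eta\Big(\frac z{\sqrt n}\Big)^{1+\eta}\quad\text{if }\ell^2\le z\le\sqrt n.\tag{8}$$
By (P1) and Jensen's inequality, $V^*=\max_{j\le n}V_j$ has second moment at most $C\ell^2$. So by (P2), every stopping time $\nu\le n$ satisfies
$$\mathbb EY_\nu=z+O(\ell),\qquad \mathbb E\nu\le C(\mathbb EY_\nu^2+z^2+\ell^2).$$

For the lower bound, take $\nu=\min(\zeta,n)$. Hölder's inequality and (P3) give
$$z/2\le\mathbb E[Y_n;\zeta>n]\le C_p\sqrt n\,P(\zeta>n)^{1-1/p},$$
and we choose $p$ large.

For the upper bound, assume $z<\sqrt n$. Let $\nu$ be the exit time from $(0,\sqrt n)$, capped at $n$, and let $Y'$ be the projection of $Y_\nu$ onto $[0,\sqrt n]$. Then $|Y_\nu-Y'|\le CV^*$, so $\mathbb EY'\le C(z+\ell)$. Since $Y'^2\le\sqrt n\,Y'$, also $\mathbb E\nu\le C\sqrt n(z+\ell)$. The event $\zeta>n$ implies $Y'=\sqrt n$ or $\nu=n$, so Markov's inequality proves (8).

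*Step 2: attempts.* Return to the origin $Q_N$. Put $\bar n=r^{-3/4}$ and $w=r^{-1/4}$, and fix $n_1\in[T,\bar n]$. An *attempt* starts at the first time $n\ge n_1$, not before the end of the previous attempt, with $|W_n|\le w$. It lasts $2h$ steps, where $h=\lceil(nr)^{-2}\rceil$.

If the attempt starts at a calm time $n\le\bar n$, then $w^2\le h\le2T\le2n$, and the following hold conditionally.

- (a) With probability at least $c$, $W$ visits $n\mathcal D$ during the attempt, so $\tau\le n+2h$. This is (5) with $\rho=nr/2$, as $\rho\sqrt h$ is of order one.
- (b) The probability that $|A_j|\le\delta r$ for some $j\in(n,n+2h]$ is at most $Cr^c+C\delta nr\sqrt h\le Cr^c+C\delta$, by (P5) and (P6).
- (c) At the end of the attempt, $\mathbb E|W|\le C\sqrt T$. A calm path cannot change sign without entering $[-w,w]$. So by (8), the wait for the next attempt exceeds $v'T\in[T,\bar n]$ with probability at most $C/\sqrt{v'}$.

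*Step 3: the upper bound.* Take $n_1=T$. Then (c) also holds for the wait before the first attempt. For large $v$, consider $J=\lceil B\log v\rceil$ attempts and put $v'=v/(10J)$. If no wait exceeds $v'T$, all of them end by time $vT$. Hence
$$P(\tau>vT)\le(1-c)^J+CJ^{3/2}v^{-1/2}+r^{10},$$
which suffices for large $B$.

*Step 4: the lower bound.* Take $n_1=vT$ and a small constant $\epsilon$. By Lemma 4 and (P6), with probability at least $1/2$, at time $\epsilon T$ the path is calm, has not switched, and has $|W|\ge2\epsilon\sqrt T$. A switch before $\bar n$ requires $|W|\le1$. So (8) with $z=\epsilon\sqrt T$ gives
$$P(\tau>n_1)\ge c_\eta v^{-1/2-\eta}\ge c_\eta r^{1/50}.$$

If $n_1<\tau\le\bar n$ and the path is calm, then $|W_{\tau-1}|\le w$, so $\tau\in(n,n+2h]$ for some attempt. By (a), the $i$th attempt starts at a calm time before $\min(\tau,\bar n)$ with probability at most $(1-c)^{i-1}P(\tau>n_1)$. Summing (b) over $i$,
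$$P(\tau>n_1,\ r'<\delta r)\le C(\delta+r^c)P(\tau>n_1)+P(\tau>\bar n)+r^{10}.$$
Step 3 with $\eta=1/4$ gives $P(\tau>\bar n)\le Cr^{1/48}$. So for small $\delta$, the right side is at most $P(\tau>n_1)/2$. ∎

We next control the loss of the next winner. The following lemma lets us prescribe the side from which the running mean approaches its target.

**Lemma 6** (Steering). *Let $\nu$ be a calm stopping time with $\nu s\ge\ell^2$ and $\nu s^2\le4$. Let $\Gamma$ be a curve in $\{|z|\le s\}$, known at time $\nu$, that starts at $A_\nu$ and has length at most $10s$. With conditional probability at least $c$, the sequence $(A_n)_{n\ge\nu}$ comes within $s/100$ of the end of $\Gamma$ while staying within $s/100$ of $\Gamma$.*

*Proof.* Let $J$ be a large constant and $h=\lceil(\nu s/J)^2\rceil$. Choose points $z_0,\dots,z_J$ along $\nu\Gamma$, from its start to its end, with $|z_{i+1}-z_i|\le10\sqrt h$.

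Suppose that $W$ is within $\sqrt h$ of $z_i$ and the state is at most $\sqrt h$. By (P6), $W$ is within $\sqrt h$ of $z_{i+1}$ after $h$ further steps with probability at least $2c_0$. By (P3), it moves more than $K\sqrt h$ meanwhile with probability at most $c_0$. Neither $c_0$ nor $K$ depends on $J$.

By (P1), the state exceeds $\sqrt h$ during the $Jh$ steps with probability at most $CJh\exp(4\lambda\ell^2-\lambda h)$. This tends to zero with $r$, since $h\ge\ell^4/J^2$. So all $J$ legs succeed with probability at least $c_0^J/2$.

On that event, $W_n/\nu$ follows $\Gamma$ to within $2(K+1)s/J$. Also $n-\nu\le Jh\le8\nu/J$, so $|A_n-W_n/\nu|\le16s/J$. It remains to choose $J$ large. ∎

**Lemma 7** (Loss of the next winner).

*(i) For a constant $q<1$, with probability at least $c$, either $F_{N+2}\le qF_N$ or switch $N+1$ is irregular.*

*(ii) If $d\ne2$, then $P(r'\le\delta r)\le C\delta^c$ for $r\le\delta\le1$.*

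*(iii) In every dimension, $P(r'\le r\ell^{-B})\le C\ell^{-2}$ for a constant $B$.*

*Proof.* (i) Let $d=1$. Then $P(\tau\le T)\ge c$. By (P5) and (P6), the probability that $(1-\delta)r\le|A_n|\le r$ for some $n\le T$ is at most $Cr^c+C\delta$. A small constant $\delta$ gives the claim.

Let $d\ge2$ and $\nu=\sigma(2r)$. By Lemma 4, $P(\nu\le r^{-2})\ge c_1>0$. Put $h(r)=\epsilon r^{-2}$ for $d\ge3$ and $h(r)=r^{-1-\epsilon}$ for $d=2$. Fix $\epsilon$ so small that $P(\nu\le h(r))\le c_1/2$. With probability at least $c$, we have $\tau\le h(r)\le h(r')$. It therefore suffices to show that at a regular switch with $m\le h(r)$, we have $r'^2\le\frac78r^2$ with probability at least $c$.

With probability at least $c_1/3$, the time $\nu$ is calm and lies in $(h(r),r^{-2}]$. Then $\tau\ge\nu>m$. Also $|W_\nu|\ge2r(\nu-1)-C\ell$, so $1.9r\le|A_\nu|\le2r$.

Apply Lemma 6 with $s=2r$ to the curve that follows the sphere of radius $|A_\nu|$ to the ray through $-a$, and then runs straight to $a/4$. On success, $A_n$ enters $\mathcal D$ while staying at distance at least $r/2$ from $a$. So the switch occurs on the way, and (3) gives $r'^2\le r^2-r^2/8$.

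(ii) Put $v=\delta^{-1/12}$. If $r'\le\delta r$, then $\tau>vT$ or $\sigma(\delta r)\le vT\le\delta^{7/12}T(\delta r)$. Lemma 2(i) or Lemma 5 bounds the first probability, and Lemma 4 bounds the second.

(iii) By (ii), only $d=2$ remains. By Lemma 2(i), choose $s_0=r\ell^{-B_1}$ with $P(\tau>s_0^{-2})\le\ell^{-2}$. Put
$$s_j=4^{-j}s_0,\qquad J=\lceil B_2\log\ell\rceil,\qquad n_*=\ell^2/s_J.$$
By (P6) and (7), except with probability $C\ell^{-2}$, we have $|A_{n_*}|>r$ and $\sigma(s_J\ell^{-3})>n_*$.

Let $\nu_j$ be the first $n>n_*$ with $|A_n|\le s_j$. Suppose that $|A_{n_*}|>r$ and that $\nu_j\le s_0^{-2}$ is calm, where $j<J$. As in (i), $|A_{\nu_j}|\ge0.9s_j$. Apply Lemma 6 with $s=s_j$, following the circle of radius $|A_{\nu_j}|$ to the ray through $a$. With probability at least $c$, $A_n$ enters $\mathcal D$ before time $\nu_{j+1}$, so $\tau<\nu_{j+1}$.

Hence $P(\nu_J\le\tau)\le(1-c)^J+C\ell^{-2}\le C\ell^{-2}$ for large $B_2$. Outside the exceptional events, either $\tau\le n_*$ or $n_*<\tau<\nu_J$. In both cases $r'>s_J\ell^{-3}$. ∎

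**Lemma 8** (Relapse). *Let $n,n'$ be known at the switch, with $\max(m,n_0)\le n\le n'/2$ and $P(\tau\le n')\le1/4$. With probability at least $1/2$,*
$$\tau>n',\qquad R_{Q_N+n}\ge c/n,\qquad\sum_{j=n}^{n'}R_{Q_N+j}\ge c\log(n'/n).$$

*Proof.* Call $j\in[n,n']$ bad if $|ma+W_j|^2<\epsilon j$. By (P6), this has probability at most $C\sqrt\epsilon$. If $j<\tau$ is not bad, then (2) gives $R_{Q_N+j}\ge\epsilon/(4j)$. By Markov's inequality, the bad indices carry more than half of $\sum_{j=n}^{n'}1/j$ with probability at most $2C\sqrt\epsilon$. Choose $\epsilon$ with $3C\sqrt\epsilon\le1/4$. ∎

### A.3 The Sequence of Switches

We now write $r_N,\ell_N,T_N$ for the values at switch $N$. We prove Proposition 4 before Propositions 2 and 3, since they use its estimates.

**Proof of Proposition 1.** Apply Lemma 7(i) to disjoint pairs of switches, counting a pair that contains an irregular switch as a success. There are only finitely many irregular switches. So Azuma's inequality and Borel–Cantelli give, eventually,
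$$\ell_N\ge cN,\qquad F_N\le N^{-12}F_{N-J_N},\qquad\text{where }J_N=\lceil B\log N\rceil.\tag{9}$$
From now on we include $\ell_N\ge cN$ in the definition of regularity. Error terms $r_N^c$ are then exponentially small in $N$, and terms $\ell_N^{-2}$ are summable.

By Lemma 7(iii), eventually
$$\ell_{N+1}\le\ell_N+B\log\ell_N,\tag{10}$$
and hence $\ell_N\le CN\log N$. By (7), eventually $S_{N+1}\ge r_N^{-1/2}$. By Lemma 2(ii), eventually $\log S_N\le\log Q_N\le C\ell_N$. ∎

In particular, $\log k=N^{1+o(1)}$ uniformly over $Q_N\le k<Q_{N+1}$.

**Proof of Proposition 4.** We show that eventually
$$Q_NF_N\le C\log N,\qquad\qquad R_{Q_N+n}\le\frac{C\log N}{S_N+n}\quad(0\le n<S_{N+1}).\tag{11}$$
At time $k=Q_N+n$, Algorithm 2 reports the loss $\min(F_N,R_k)$. Since $\max(Q_N,n)\ge k/2$ and $N\le C\log k$, the proposition follows from (11).

Let $Z_j=S_jF_j$. At a regular switch, $Z_{N+1}=|W_\tau|^2/\tau\le\tau r^2$, so $Z_{N+1}>v\ge1$ forces $\tau>r^{-2}$. Use Lemma 2(i) for the event $\tau>e^vr^{-2}$, and (P4) on the $O(v)$ dyadic windows in between. This gives
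$$P(Z_{N+1}>v)\le Ce^{-cv}+Cr^4.$$
So $Z_{N+1}$ eventually equals $Z_{N+1}\mathbf 1\{Z_{N+1}\le\ell_N,\ N\text{ regular}\}$, and the latter has a uniformly bounded conditional exponential moment. A Chernoff bound and Borel–Cantelli give $\sum_{N-J_N<j\le N}Z_j\le C\log N$ eventually. By (9) and monotonicity,
$$Q_NF_N=\sum_{j\le N}Z_j\frac{F_N}{F_j}\le C\log N+N^{-12}\sum_{j\le N}Z_j\le C\log N .$$

For the second bound, apply (P4) with $v=B\log\ell$ to the $O(\ell)$ dyadic times between $\ell^8$ and $2r^{-3}$. Except with probability $C\ell^{-2}$,
$$|W_n|^2\le C\max(n,\ell^8)\log\ell\qquad\text{for all }n\le r^{-3}.$$
Eventually $\tau\le r^{-3}$ by Lemma 2(i), and $m\ge\ell^8$ by Proposition 1. The first bound in (11) gives $|ma|^2\le Cm\log N$. Substituting in (2) completes the proof. ∎

**Proof of Proposition 2.** *Upper bounds.* By (11),
$$kR_k\le C(\log N)\,Q_N/S_N\qquad(Q_N\le k<Q_{N+1}).$$
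Since $Q_{N+1}/S_{N+1}=1+Q_N/S_{N+1}$, it suffices to bound the last ratio. Fix a small $\eta>0$. For $d\ne2$, put $X_{N+1}=S_{N+1}/T_N$.

For $d\ge3$, Lemma 4 and Borel–Cantelli give $X_{N+1}\ge N^{-1/\beta-\eta}$ eventually. Hence
$$Q_N/S_{N+1}=Q_NF_N/X_{N+1}\le CN^{2/(d-2)+\eta}\log N.$$

For $d=2$, Lemma 4 and (11) give, eventually,
$$S_{N+1}\ge r_N^{-1+\eta}\ge(cQ_N/\log N)^{(1-\eta)/2}.$$
Hence $Q_N/S_{N+1}\le Q_N^{1/2+\eta}$.

For $d=1$, Lemmas 4 and 5 give $1/j\le X_j\le j^3$ eventually. Let $X_j^+=X_j$ and $X_j^-=1/X_j$ when these bounds hold and switch $j-1$ is regular, and let both be zero otherwise. By the same lemmas, $X_j^\pm$ have uniformly bounded conditional $p$th moments for each $0<p<1/2$. By (9), $T_{j-1}/T_N\le N^{-4}$ for $1<j\le N-J_N$. So eventually
$$\frac{Q_N}{S_{N+1}}=\frac1{X_{N+1}}\sum_{j\le N}\frac{S_j}{T_N}\le X_{N+1}^-\Big(1+\sum_{N-J_N<j\le N}X_j^+\Big).$$
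The right side has $p$th moment $O(\log N)$, so it is eventually at most $N^{1/p+\eta}$. Letting $p\uparrow1/2$ and $\eta\downarrow0$ proves all three upper bounds.

*Lower bounds.* We use three consecutive transitions, starting at switch $N$. The first makes $Q_{N+1}$ large, and the second produces a winner of length $S_{N+2}\le n$. The table gives the events and lower bounds on their conditional probabilities at regular switches. The constants $\eta$ and $\epsilon$ are small.

| Dimension | First transition | Probability | $n$ | Probability of $S_{N+2}\le n$ |
|---|---|---|---|---|
| $d\ge3$ | $Q_{N+1}\ge cT_{N+1}$ | $1/2$ | $N^{-1/\beta}T_{N+1}$ | $c/N$ |
| $d=2$ | $Q_{N+1}\ge r_{N+1}^{-2+2\eta}$ | $c_\eta$ | $r_{N+1}^{-1-\eta}$ | $c\eta$ |
| $d=1$ | $Q_{N+1}\ge cN^{2-\eta}T_{N+1}$ | $c_\eta/N$ | $\epsilon T_{N+1}$ | $c_\epsilon$ |

For the first transition we use $Q_{N+1}\ge\tau$, together with the following.

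- For $d\ge3$, Lemmas 4(i) and 7(ii) give $P(\tau\ge\epsilon T,\ r'\ge\epsilon r)\ge1/2$.
- For $d=2$, Lemmas 4(ii) and 7(iii) give $P(\tau>r^{-2+\eta},\ r'>r\ell^{-B})\ge c_\eta$.
- For $d=1$, we apply Lemma 5 with $v=N^{2-\eta}$ and with $\eta/4$ in place of $\eta$.

The last column is Lemma 4.

Since $r_{N+2}\le r_{N+1}$, Lemma 4 also shows that $S_{N+3}\le2n$ has conditional probability at most $1/4$ for large $N$. So by Lemma 8, with conditional probability at least $1/2$, the time $k=Q_{N+2}+n$ precedes $Q_{N+3}$ and has $R_k\ge c/n$.

Take $N$ along the multiples of three, again counting an irregular switch as a success. The conditional probabilities of success are at least $c_{\eta,\epsilon}/N$, so almost surely there are infinitely many successes. As $k\ge Q_{N+1}$, all but finitely many of them give
$$kR_k\ge cN^{2/(d-2)}\ \ (d\ge3),\qquad R_k\ge ck^{-\frac{1+\eta}{2-2\eta}}\ \ (d=2),\qquad kR_k\ge cN^{2-\eta}\ \ (d=1).$$
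Since $\log k=N^{1+o(1)}$, letting $\eta\downarrow0$ finishes the proof. ∎

**Proof of Proposition 3.** By (11), the interval $[Q_N,Q_{N+1})$ eventually contributes at most
$$C(\log N)\big(1+\log(1+S_{N+1}/S_N)\big)$$
to the sum. By Proposition 1, this is always at most $CN\log^2N$. For $d\ne2$, Lemmas 2(i), 4 and 5 give $N^{-B}\le X_N\le N^B$ eventually, and (10) gives $T_N/T_{N-1}\le N^B$. So $S_{N+1}/S_N$ is at most a power of $N$, and the contribution is at most $C\log^2N$.

For the lower bound, fix small $\epsilon$ and $\eta$, and put
$$(n,n')=(\epsilon T_N,\,2\epsilon T_N)\quad(d\ne2),\qquad\qquad(n,n')=(r_N^{-1-\eta},\,r_N^{-1-2\eta})\quad(d=2).$$
By Lemma 4, $S_{N+1}\le n$ with probability at least $c$, and then Lemma 8 applies at switch $N+1$ if it is regular. So with probability at least $c$, either one of the two switches is irregular or the interval $[Q_{N+1},Q_{N+2})$ contributes at least $c\log(n'/n)$. This contribution is at least $c$ for $d\ne2$ and at least $cN$ for $d=2$.

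By Azuma's inequality, this eventually happens for a fixed positive fraction of the even indices in $[N/2,N-2]$. The sum up to $Q_N$ is therefore $N^{1+o(1)}$ for $d\ne2$ and $N^{2+o(1)}$ for $d=2$. Since $\log K=N^{1+o(1)}$ for $Q_N\le K<Q_{N+1}$, the first claim follows.

For $d=2$ and $0\le\kappa<1$, Fatou's lemma now gives $(\log K)^{-1-\kappa}\sum_{k\le K}\mathbb ER_k\to\infty$. This rules out $\mathbb ER_k=O((\log k)^\kappa/k)$. ∎

## Appendix B: Properties of 2TA with a Fixed Validation Loss

**Proof of Proposition 5.** Define $u_k$ with the Hessian of $g$ in place of $H$, which does not affect Lemma 1. Constants may now depend on $g$. Up to an additive constant, an average with mean $z$ has validation loss $|z-b|^2$ for a fixed $b\ne0$.

In this proof, $F_N=|a-b|^2$. Translating (3) by $b$ shows that $F_N$ is nonincreasing, and that a switch is forced when $\langle A_n-a,\,b-A_n\rangle\ge0$.

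The counting argument of Lemma 2(ii) uses only monotonicity and (P5), and it remains valid if a transition that never ends, and all later ones, count as successes. So almost surely on the event of infinitely many switches, there are infinitely many $N$ with $S_N=\max_{j\le N}S_j\ge Q_N^c$. By (4) and (P1), all but finitely many of these switches satisfy
$$|a|\le Q_N^{-\kappa},\qquad V_0\le\log Q_N\tag{12}$$
for a constant $\kappa>0$. It follows that $F_N\downarrow|b|^2$.

Now consider any switch that satisfies (12) with $Q_N$ large, and put $n=Q_N^\eta$ for a small $\eta>0$. Every $z$ within $n^{-1/2}$ of $3n^{-1/2}b/|b|$ satisfies
$$\langle z-a,\,b-z\rangle\ge2|b|n^{-1/2}-C(|a|+1/n)>0.$$
So by (P6), $\tau\le n$ with probability at least a constant $c_1>0$.

On the other hand, $F_N-|b|^2\le CQ_N^{-\kappa}$. By (P5), the probability that $|b|^2\le|A_j-b|^2\le F_N$ for some $j\le n$ is at most $Cn(n^2Q_N^{-\kappa})^c$, which tends to zero for small $\eta$.

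Hence, with conditional probability at least $c_1/2$, another switch occurs and has $F_{N+1}<|b|^2$. By the conditional Borel–Cantelli lemma, this happens almost surely on the event that (12) holds infinitely often. That contradicts $F_N\downarrow|b|^2$, so infinitely many switches have probability zero. ∎
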